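# Mode-by-mode identification of structural autoregressions without Kronecker separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural autoregressions for matrix and tensor data are identified one dimension, or mode, at a time, under the assumption that the impact matrix is a single Kronecker product. We show that this strategy needs far less than separability. Let the impact matrix be a sum of $R$ Kronecker products with generic factors. For any fixed number of modes, as the smallest mode grows, the innovation covariance determines this matrix globally within its class, up to one rotation per mode, for every $R$ up to a fraction $1-o(1)$ of the parameter-counting bound. Above that bound it does not. The number of restrictions that identifies the separable model therefore suffices in a model with almost as many parameters as an unrestricted covariance matrix. For panels of $p$ variables and $q\ge (p^2+2)^2/4$ countries, the threshold is exactly $R=\lceil p^2/2\rceil$. We also give explicit sufficient bounds for smaller panels. At generic parameters, with fixed dimensions and a recursive normalization, we establish root-$T$ asymptotic normality of estimated impulse responses in a stable system whose i.i.d. shocks have finite fourth moments.

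## 1 Introduction

Macroeconomic panels record several variables for many countries, and often for many sectors as well. A structural vector autoregression (SVAR) for $n$ such series requires $n(n-1)/2$ identifying restrictions. That is 190 restrictions for four variables in five countries, far more than economic theory supplies. Moreira Lara, Prüser and Hanck (2026) for matrix data, and van der Sluis (2026) for tensor data, avoid this problem by writing the impact matrix as a Kronecker product with one factor per mode. Only one rotation per mode is then undetermined, and 16 restrictions suffice in the example.

Separability is a strong assumption. It forces the impact responses of all countries to a given shock to be proportional to one another. Relaxing it raises two difficulties. First, once the impact matrix has a second Kronecker term, nothing obviously prevents an equivalent structure from mixing shocks across modes. For this reason van der Sluis (2026, Section 4) allows departures from separability only in the lag coefficients, and leaves the impact matrix as an open problem of partial identification. Second, counting equations cannot settle the matter, because the equations are nonlinear and may be dependent or have several isolated solutions.

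This paper determines how far separability can be relaxed by adding Kronecker terms. We let the impact matrix be a sum of $R$ Kronecker products. Counting parameters gives an upper limit $R^*$ for identification. Theorem 1 shows that this limit is asymptotically attained, for any fixed number of modes, as the smallest mode grows. For generic factors and $R\le(1-o(1))R^*$, every observationally equivalent sum of $R$ terms differs from the truth by one rotation per mode. For an $m\times m$ panel this allows about $0.29m^2$ terms. The implied covariance matrices then form a family of dimension $(1-o(1))\,n(n+1)/2$, and yet $m(m-1)$ restrictions identify all $m^2$ shocks.

Theorem 2 gives finite-size results for two modes. With four variables and five countries, as in van der Sluis (2026), up to four terms are generically identified. In sufficiently long panels we obtain the exact threshold. With two variables and 17 countries, as in Moreira Lara et al. (2026), two terms are generically identified and three are not. Theorem 3 provides pointwise inference at generic parameters.

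The literature on matrix and tensor autoregressions has used sums of Kronecker products for lag coefficients (Chen, Xiao and Yang, 2021; Li and Xiao, 2021; Kidik and Bauer, 2026). There the sum is a regression coefficient, and identification means normalizing its factors. Here only the product $CC'$ of the impact matrix with its transpose is observed. The structural impulse responses of Hecq, Ricardo and Wilms (2026), like those above, use a single term. Our question is the analogue of generic identification below the Ledermann bound in factor analysis (Shapiro, 1985; Bekker and ten Berge, 1997). Factorizations of the same type are known in physics as local purifications (De las Cuevas et al., 2013). Yauk, Liu and Cirac (2026) prove uniqueness up to on-site isometries for sequentially generated chains that satisfy a cyclicity condition and agree at every length. We have one covariance matrix, and the index linking the modes is unobserved.

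Our proofs compare the tangent spaces of two equivalent structures. This idea comes from rigidity theory (Connelly, 2005) and tensor decomposition (Chiantini and Ottaviani, 2012). We turn it into linear rank conditions in which the unknown rotation no longer appears. As in Rubio-Ramírez, Waggoner and Zha (2010), it suffices to check these conditions at one point. We construct such points by placing terms on separate blocks of coordinates, in the spirit of Abo, Ottaviani and Peterson (2009). For three or more modes we also use the stationarity argument of Ådlandsvik (1987) and Blomenhofer and Casarotti (2023).

Section 2 sets out the model and the rank conditions. Section 3 states the identification theorems and the large-sample results. Section 4 concludes, and the appendix contains the proofs.

**Notation.** The modes have sizes $n_1,\dots,n_N\ge2$, where $N\ge2$. We write $n=\prod_kn_k$, $\underline n=\min_kn_k$ and $D=\sum_kn_k^2$. The complex $m\times m$ matrices are denoted $M_m$, the skew-symmetric ones $\mathfrak{so}(m)$, and the matrix units $E_{jl}$. A prime denotes transposition without conjugation, also when applied to a space of matrices. Angle brackets denote linear span. A property holds *generically* if it holds outside a proper algebraic subset, which for real parameters has Lebesgue measure zero. Model parameters are real. The auxiliary objects in the rank conditions and the appendix are complex.

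## 2 Methodology

Let $y_t\in\mathbb R^n$ be the vectorized data tensor. We consider the model
$$
y_t=\mu+\sum_{i=1}^{\ell}\Phi_iy_{t-i}+u_t,\qquad u_t=Ce_t,\qquad \mathbb E(e_t)=0,\quad\mathbb E(e_te_t')=I_n, \tag{2.1}
$$
with unrestricted lag coefficients and an invertible impact matrix
$$
C=\sum_{r=1}^RA_{r,1}\otimes\cdots\otimes A_{r,N},\qquad A_{r,k}\in\mathbb R^{n_k\times n_k}. \tag{2.2}
$$
Let $\mathcal K_R$ be the closure of the set of all sums (2.2). The structural impulse response function (IRF) at horizon $h$ is $\Psi_hC$, where $\Psi_h$ is the reduced-form moving-average coefficient.

### 2.1 Examples

**Example 1 (Several transmission channels).** Let the modes be variables and countries. When $R=1$, one network carries every spillover, and the matrix of impact responses to a shock has rank one. When $R=3$, the terms can represent domestic, trade and financial transmission. Each has its own unknown network $A_{r,2}$ and its own pattern $A_{r,1}$ across variables. A monetary shock can then move mainly output in one country and mainly interest rates in another.

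**Example 2 (Structural equations).** One may instead impose (2.2) on $A_0=C^{-1}$. The inverse of $\Sigma=\mathbb E(u_tu_t')$ equals $A_0'A_0$, so Theorems 1 and 2 apply with $A_0'$ in place of $C$.

### 2.2 Identification

Two structures are observationally equivalent if they share $\mu$, the $\Phi_i$ and $\Sigma=CC'$. With i.i.d. Gaussian shocks, this means that they imply the same distribution of the data. Let
$$
\mathcal P=\{P_1\otimes\cdots\otimes P_N:\ P_k\text{ real orthogonal}\},\qquad \gamma=\dim\mathcal P=\sum_k\binom{n_k}{2}.
$$
Every matrix in the orbit $C\mathcal P$ belongs to $\mathcal K_R$ and is equivalent to $C$.

**Definition 1.** Rank $R$ is *identified mode by mode* if, for generic factors in (2.2),
$$
\{\tilde C\in\mathcal K_R:\ \tilde C\tilde C'=CC'\}=C\mathcal P .
$$

The competitor $\tilde C$ need not be generic or close to $C$. Rank one always has this property, because $C^{-1}\tilde C$ is then itself a Kronecker product.

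#### 2.2.1 The order condition

After removing redundancies among the factors, the number of parameters in (2.2) is at most
$$
d_R=\begin{cases}R(D-R),&N=2,\ R\le\underline n^2,\\ R(D-N+1),&N\ge3.\end{cases}
$$
Let $R^*$ be the largest $R$ for which
$$
d_R-\gamma\le n(n+1)/2. \tag{2.3}
$$
For two modes of sizes $p$ and $q$, this condition reads
$$
(p^2-R)(q^2-R)\ge\binom{pq}2-\binom p2-\binom q2. \tag{2.4}
$$
As $\underline n\to\infty$, we have $R^*\sim\frac12\big(p^2+q^2-\sqrt{p^4+q^4}\big)$ for $N=2$. For fixed $N\ge3$, we have $R^*=(1+O(\underline n^{-2}))\,n^2/(2D)$.

#### 2.2.2 Rank conditions for global identification

A *configuration* consists of factors $A_{r,k}\in M_{n_k}$ and weights $\lambda_r\in\mathbb C$. Weights are allowed to vanish, which will make the conditions easier to verify. Define
$$
C=\sum_r\lambda_rA_{r,1}\otimes\cdots\otimes A_{r,N},\qquad
\mathcal U_k=\sum_rA_{r,1}\otimes\cdots\otimes M_{n_k}\otimes\cdots\otimes A_{r,N},
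$$
$$
\mathcal T=\sum_k\mathcal U_k,\qquad \mathcal Z=\mathcal T+C\,\mathfrak{so}(n).
$$
Let $\mathcal A_k=I\otimes\cdots\otimes M_{n_k}\otimes\cdots\otimes I$. Let $\mathfrak g$ be the space of skew-symmetric elements of $\sum_k\mathcal A_k$, which has dimension $\gamma$. Consider the following conditions.

- **(L)** The matrix $C$ is invertible, $\dim\mathcal T=d_R$, and $\{K\in\mathfrak{so}(n):CK\in\mathcal T\}=\mathfrak g$.
- **(G$_k$)** We have $\dim\mathcal U_k=Rn_k^2$ and $\{X\in M_n:\mathcal A_kX\subset\mathcal Z\}=\mathcal U_k$.

Condition (L) is a local condition, and (G$_k$) rules out distant solutions. Both can be checked by computing ranks of matrices.

**Proposition 1.** *Suppose that, for each of $N-1$ modes $k$, some configuration satisfies (L) and (G$_k$). Then rank $R$ is identified mode by mode.*

## 3 Properties of the structural IRFs

Our main result says that the order condition is asymptotically sufficient for generic global identification. It places no restriction on the relative sizes of the modes.

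**Theorem 1.** *For each $N\ge2$ there is a constant $c_N$ such that the following statements hold.*

*(i) Rank $R$ is identified mode by mode whenever*
$$
R\le\begin{cases}(1-c_2\,\underline n^{-1/3})\,R^*,&N=2,\\ (1-c_N\,\underline n^{-1})\,R^*,&N\ge3.\end{cases}
$$

*(ii) Let $R>R^*$, and suppose that $N=2$ or $\underline n\ge c_N$. Then, for generic factors, a continuum of distinct $\mathcal P$-orbits in $\mathcal K_R$ is observationally equivalent to $C$.*

The next result involves no unspecified constants.

**Theorem 2.** *Let $N=2$, with mode sizes $p$ and $q$ taken in either order.*

*(i) If $q\ge5$ and $R\le\min\{(p^2-2)/3,\ 2+q(q-3)/4\}$, then rank $R$ is identified mode by mode.*

*(ii) If $q\ge(p^2+2)^2/4$, then rank $R$ is identified mode by mode if and only if $R\le\lceil p^2/2\rceil$.*

For $(p,q)=(4,5)$, part (i) covers $R\le4$. Moving from one term to four raises the number of free covariance parameters from 24 to 132, out of 210, while the number of required restrictions stays at 16. Here $R^*=6$, and our theorems leave $R=5$ and $R=6$ undecided.

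To remove the remaining rotations, we restrict the Kronecker product $\kappa(C)$ that is nearest to $C$ in Frobenius norm. Call $C$ *normalizable* if $\kappa$ is single-valued and smooth near $C$ and $\kappa(C)$ is invertible. For $N=2$ this holds generically, since $\kappa(C)$ is the leading term of a singular value decomposition (Van Loan and Pitsianis, 1993). For every $N$ it holds near any invertible Kronecker product.

We have $\kappa(CP)=\kappa(C)P$ for $P\in\mathcal P$. By the LQ decomposition of each factor, there is a unique $P(C)\in\mathcal P$ for which $\kappa(C)P(C)$ is lower triangular with positive diagonal. We call $CP(C)$ *recursively normalized*. For $R=1$, this is the usual recursive ordering within each mode.

**Corollary 1.** *Suppose rank $R$ is identified mode by mode. Let $C_0=CP(C)$, where $C$ has generic factors and is normalizable. Then $C_0$ is the only recursively normalized element of $\mathcal K_R$ with covariance $C_0C_0'$. Hence all structural IRFs are globally identified.*

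Any other scheme that selects one point from each orbit can be used in the same way.

**Remark 1.** Genericity cannot be dropped. Let $N=2$, let $C$ be separable, let $P$ be orthogonal, and let $\Pi$ be an orthogonal projection. Then $C\{P\otimes\Pi+I\otimes(I-\Pi)\}$ belongs to $\mathcal K_2$ and is equivalent to $C$. Thus the partial identification anticipated by van der Sluis (2026) does occur when a second term is allowed but absent. We make no claim of uniformity near such points, or about specifications that fix some of the factors.

### 3.1 Estimation of structural IRFs

Let $\hat\Phi_i$ and $\hat\Sigma$ be the least-squares estimators from a sample of size $T$. Define
$$
F(S,\Omega)=\log\det\Omega+\operatorname{tr}(\Omega^{-1}S)-\log\det S-n .
$$
Let $\tilde C$ be a global minimizer of $F(\hat\Sigma,CC')$ over invertible $C\in\mathcal K_R$. The quasi-maximum likelihood estimator is $\hat C=\tilde CP(\tilde C)$, with $\hat C=\tilde C$ if $\tilde C$ is not normalizable. The estimated IRF is $\hat\Psi_h\hat C$.

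### 3.2 Large-sample properties

The mode sizes, $R$ and the lag order are held fixed.

**Assumptions.**

1. *The process (2.1) is stable and stationary, and the $e_t$ are i.i.d. with finite fourth moments.*
2. *The hypothesis of Proposition 1 holds.*
3. *The true impact matrix $C_0$ is as in Corollary 1.*

The appendix verifies Assumption 2 in every case with $R\ge2$ for which Theorem 1 or 2 asserts identification. Let the columns of $J$ be a basis of the vectorized tangent space at $C_0$ to the recursively normalized elements of $\mathcal K_R$. Let $G$ be the Jacobian of $\operatorname{vec}(CC')$ at $C_0$ multiplied by $J$, and let $W=\Sigma^{-1}\otimes\Sigma^{-1}$.

**Theorem 3.** *Under Assumptions 1–3, $G$ has full column rank $d_R-\gamma$, and as $T\to\infty$,*
$$
\sqrt T\operatorname{vec}(\hat C-C_0)=J(G'WG)^{-1}G'W\frac1{\sqrt T}\sum_{t=1}^T\operatorname{vec}(u_tu_t'-\Sigma)+o_p(1).
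$$
*The estimated IRFs at any finite set of horizons are root-$T$ consistent and jointly asymptotically normal. If the shocks are Gaussian, then $TF(\hat\Sigma,\hat C\hat C')$ converges in distribution to a chi-square variable with $n(n+1)/2-d_R+\gamma$ degrees of freedom.*

The last statement provides a specification test for the number of terms.

## 4 Conclusion

For generic factors and large modes, identification one mode at a time survives until the number of Kronecker terms nearly exhausts the information in the covariance matrix. Researchers can therefore allow several transmission channels without supplying more identifying restrictions. The exact threshold for arbitrary mode sizes remains open, as does inference that is uniformly valid when a channel is weak.

## Appendix A: Proofs

We take $R\ge2$ in the proofs of Theorems 1 and 2. In Sections A.1–A.6, "open" and "closed" refer to the Zariski topology. Finitely many nonempty open conditions on an irreducible variety hold together at a generic point. We may therefore verify different conditions at different points.

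When one mode is singled out, we place it last, denote its size by $q$, and put $p=n/q$. Term $r$ is then $a_r\otimes B_r$, where $a_r\in M_p$ is the Kronecker product of the other factors. Set $U=\langle a_1,\dots,a_R\rangle$, so that $\mathcal U_N=U\otimes M_q$. The blocks of $X\in M_n$ are defined by $X=\sum_{j,l}X_{jl}\otimes E_{jl}$.

### A.1 Proof for the rank conditions

**Proof of Proposition 1.** *Step 1: the conditions are generic.* We always have $\dim\mathcal T\le d_R$ and $C\mathfrak g\subset\mathcal T$. Thus (L) says that $C$ is invertible and $\dim\mathcal Z\ge d_R+\binom n2-\gamma$, which is an open condition. Where it holds, $\mathcal Z$ has constant dimension. The space $\{X:\mathcal A_kX\subset\mathcal Z\}$ then has upper semicontinuous dimension and contains $\mathcal U_k$, so (G$_k$) is open there too.

Let $\Xi$ be the set of configurations with nonzero weights that satisfy (L) and the $N-1$ conditions (G$_k$). It is open and dense. It is also invariant under right multiplication of all mode-$k$ factors by a common complex orthogonal matrix, for each $k$.

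*Step 2: all competitors come from $\Xi$.* Let $\mathcal X$ be the Zariski closure of $\mathcal K_R$, and let $\mathcal V$ be the closure of its image under $C\mapsto CC'$. On $\Xi$, the differential of the parametrization of $\mathcal X$ has image $\mathcal T$. The map $X\mapsto XC'+CX'$ has kernel $C\,\mathfrak{so}(n)$. Hence (L) gives $\dim\mathcal X=d_R$ and $\dim\mathcal V=d_R-\gamma$.

The matrices in $\mathcal X$ that do not come from $\Xi$ lie in a proper closed subset invariant under the same rotations. Orbits of invertible matrices have dimension $\gamma$. The invertible part of this subset therefore has an image of dimension at most $d_R-\gamma-1$. Consequently, for generic factors, $\Sigma=CC'$ is an invertible smooth point of $\mathcal V$, and every $\tilde C\in\mathcal X$ with $\tilde C\tilde C'=\Sigma$ comes from $\Xi$. This applies to generic real factors, since real points are Zariski dense.

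*Step 3: comparison of tangent spaces.* Let $\tilde C=CQ\in\mathcal K_R$ with $Q$ real orthogonal. By dimension, the tangent space $\mathcal S$ of $\mathcal V$ at $\Sigma$ equals $\{XC'+CX':X\in\mathcal T\}$. Hence
$$
\mathcal ZC'=\mathcal TC'+\mathfrak{so}(n)=\{Y:Y+Y'\in\mathcal S\}.
$$
The same identity holds for $\tilde C$, so $\tilde{\mathcal Z}=\mathcal ZQ$. Left multiplication by $\mathcal A_k$ commutes with right multiplication by $Q$. Applying (G$_k$) to both configurations, with mode $k$ singled out, gives
$$
(U\otimes M_q)\,Q=\tilde U\otimes M_q .
$$

*Step 4: factorization of $Q$.* The last display implies $UQ_{jl}\subset\tilde U$ and $\tilde UQ_{jl}'\subset U$ for all blocks of $Q$. For any two blocks $Q_1,Q_2$, the matrix $X=Q_1Q_2'$ therefore satisfies $UX\subset U$ and $UX'\subset U$. Put $K=X\otimes E_{12}-X'\otimes E_{21}$. Then $K$ is skew-symmetric and $CK\in U\otimes M_q\subset\mathcal T$. By (L), $K\in\mathfrak g$, so $X$ is scalar.

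Taking $Q_1=Q_2\ne0$ shows that this real block is a multiple of an orthogonal matrix. Varying $Q_1$ then shows that every block is proportional to it. Thus $Q$ factors across mode $k$. Since this holds for $N-1$ modes, $Q$ is a Kronecker product, and its factors can be rescaled to be orthogonal. ∎

### A.2 Auxiliary lemmas

The first lemma is an incidence count. Subspace conditions of this kind also describe thresholds for random linear codes (Levi, Mosheiff and Shagrithaya, 2024).

**Lemma 1.** *Let $L\subset M_p\otimes V$ and $U_0\subset M_p$ be subspaces. Put $v=\dim V$, $u=\dim U_0$ and $\ell_0=\dim(L\cap(U_0\otimes V))$. Let $\delta_f$ be the dimension of the set of pairs $(F,X)$, where $F\subset V$ is an $f$-dimensional subspace and $X\in L\cap(M_p\otimes F)$. Suppose that $s\le p^2-u$ and*
$$
\delta_f+u(v-f)-\ell_0\le sf\qquad\text{for }f=1,\dots,v. \tag{A.1}
$$
*Then a generic $U\supset U_0$ of codimension $s$ satisfies $L\cap(U\otimes V)=L\cap(U_0\otimes V)$.*

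**Proof.** Let $E=M_p/U_0$, and let $\bar L$ be the image of $L$ in $E\otimes V$. The preimage of $E\otimes F$ is $M_p\otimes F+U_0\otimes V$, in which $M_p\otimes F$ has codimension $u(v-f)$. The kernel of $L\to\bar L$ has dimension $\ell_0$. By (A.1), the rank-$f$ elements of $\bar L$, taken up to scale, form a set of dimension less than $sf$.

Such an element lies in $(U/U_0)\otimes V$ only if $U/U_0$ contains its $f$-dimensional column space. In the Grassmannian this is a condition of codimension $sf$, or is impossible. A generic $U$ therefore avoids all these elements. ∎

**Lemma 2.** *Let $M(c):E\to V$ depend linearly on $c\in\mathbb C^m$, and suppose its minors of order $\dim E$ have greatest common divisor one. Let $c_1,\dots,c_k$ be generic, with $k\ge m\dim V$. If $\psi:\mathbb C^m\to V$ is linear and $\psi(c_i)=M(c_i)z_i$ for all $i$, then all $z_i$ equal one vector $z$, and $\psi(c)=M(c)z$ for all $c$.*

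**Proof.** Suppose $\psi(c)=M(c)z(c)$ is solvable for generic $c$. By Cramer's rule, the reduced denominators of $z(c)$ divide every maximal minor. So $z(c)$ is polynomial and homogeneous of degree zero, hence constant.

Any other $\psi$ is excluded by a generic point. Each successive $c_i$ thus lowers the dimension of the space of admissible $\psi$, until only the maps $M(\cdot)z$ remain. This takes at most $m\dim V$ steps. Finally, each $M(c_i)$ is injective. ∎

The next lemma is the stationarity argument of Ådlandsvik (1987) and Blomenhofer and Casarotti (2023). We include its proof.

**Lemma 3.** *Let $(P_y)_{y\in Y}$ be an algebraic family of subspaces of $V$, of constant dimension at most $\delta$, with $Y$ irreducible. Suppose a group acts on $Y$ by automorphisms and irreducibly on $V$, with $P_{gy}=gP_y$. If $(R+\delta)\delta\le\dim V$, then the sum of $R$ generic members is direct.*

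**Proof.** For generic members, let $\alpha_k=\dim(P_0\cap(P_1+\dots+P_k))$. This sequence is nondecreasing and bounded by $\delta$. If the conclusion fails, then $\alpha_{R-1}\ge1$, so $\alpha_k=\alpha_{k+1}>0$ for some $k<R+\delta$.

For this $k$, the intersection is unchanged when one of $P_1,\dots,P_k$ is replaced by another generic member. It is therefore unchanged when all of them are replaced. Consider the vectors that lie in $P_{y_1}+\dots+P_{y_k}$ for all $(y_1,\dots,y_k)$ in some dense open set. They form a nonzero invariant subspace, which must be $V$. Then $\dim V\le k\delta$, a contradiction. ∎

### A.3 Block configurations

Single out a mode. For a Kronecker product $a\in M_p$, let $\mathcal T(a)$ be the sum of the spaces obtained by letting one of its factors vary. For $N=2$ this is $M_p$. Then
$$
\mathcal T=U\otimes M_q+\sum_r\mathcal T(a_r)\otimes B_r .
$$
Let $\mathfrak g_-\subset\mathfrak{so}(p)$ be the analogue of $\mathfrak g$ for the other modes.

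A *design* consists of an integer $R_0\le R$, disjoint groups of edges of the complete graph on $\{1,\dots,q\}$, and an assignment of each term $r>R_0$ to a group. Edges outside the groups are *free*. A *block configuration* for the design has arbitrary $a_r$ and satisfies two requirements:

- For $r\le R_0$, $\lambda_r=1$ and $B_r$ is diagonal.
- For $r>R_0$, $\lambda_r=0$, and $B_r(j,l)=0$ unless $\{j,l\}$ belongs to the group of $r$.

Block configurations form an affine space. In each of them $C=\sum_jC_j\otimes E_{jj}$, where the $C_j$ can be any elements of $\langle a_1,\dots,a_{R_0}\rangle$.

Write $\equiv$ for equality modulo $U$. A skew-symmetric $K$, whose blocks satisfy $K_{lj}=-K_{jl}'$, has $CK\in\mathcal T$ exactly when there are $\dot a_r\in\mathcal T(a_r)$ such that
$$
C_jK_{jl}\equiv\sum_rB_r(j,l)\,\dot a_r\qquad\text{for all }j,l. \tag{A.2}
$$
This system splits into the diagonal equations, one system per group, and one system per free edge.

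Call the configuration *regular* if the $a_r$ are independent, the $C_j$ are invertible and, for $N\ge3$, $\mathcal T(a_r)\cap U=\langle a_r\rangle$ for all $r$. Kronecker products span $M_p$. Regularity is therefore generic if $R\le p^2$ for $N=2$, and if $R+\dim\mathcal T(a)\le p^2$ for $N\ge3$.

Define $\tau_{jl}(X)=C_j(C_l^{-1}X)'$. Since $\tau_{jl}(C_l)=C_j$, we have $\dim(U+\tau_{jl}U)\le2R-1$. We use four conditions.

- **(B1)** The diagonal equations imply $K_{11}=\dots=K_{qq}\in\mathfrak g_-$ and $\dot a_r\equiv a_rK_{11}$ for $r\le R_0$.
- **(B2)** The equations of each group imply that its blocks $K_{jl}$ are scalar and that $\dot a_r\equiv0$ for its terms.
- **(B3)** $\dim(U+\tau_{jl}U)=2R-1$ for all $j\ne l$.
- **(B4)** $\dim(U+\tau_{il}U+\tau_{jl}U)=3R-2$ for all distinct $i,j,l$.

Counting dimensions shows that (B4) implies both (B3) and
$$
(U+\tau_{il}U)\cap(U+\tau_{jl}U)=U. \tag{A.3}
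$$

Conditions (B3) and (B4) say that a rank is maximal, so they are open. Conditions (B1) and (B2) say that a kernel is minimal. They are open where the $a_r$ are independent and $\mathcal T(a_r)\cap U$ has its generic dimension for the terms involved. We may thus check each condition, and each group, pair or triple, at a separate block configuration.

**Lemma 4.** *A regular block configuration satisfying (B1)–(B3) satisfies (L). If it also satisfies (B4), and every vertex meets two free edges, then it satisfies (G$_N$).*

**Proof.** On a free edge, (A.2) gives $C_jK_{jl}\in U\cap\tau_{jl}U=\langle C_j\rangle$, so $K_{jl}$ is scalar. Together with (B1) and (B2), this shows that $CK\in\mathcal T$ implies $K\in\mathfrak g$.

Setting $K=0$ shows that $\sum_r\dot a_r\otimes B_r\in U\otimes M_q$ only if every $\dot a_r\in U$. Hence
$$
\dim\mathcal T=Rq^2+\sum_r\dim\frac{\mathcal T(a_r)}{\mathcal T(a_r)\cap U}=d_R,
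$$
which proves (L).

Now let $\mathcal A_NX\subset\mathcal Z$. Then $\sum_lX_{il}\otimes E_{jl}\in\mathcal Z$ for all $i,j$. Write this matrix as $CK$ plus an element of $\mathcal T$. If $\{j,l\}$ is free, its blocks $(j,l)$ and $(l,j)$ give $X_{il}\equiv C_jK_{jl}$ and $C_lK_{jl}'\equiv0$. So $X_{il}\in U+\tau_{jl}U$. Using two free edges at $l$ and (A.3), we obtain $X_{il}\in U$. ∎

### A.4 Proofs for two modes

**Lemma 5.** *Let $2\le R\le(p^2-2)/3$.*

*(a) There are an invertible $A$, with $I,A,A',AA'$ independent, and an $R$-dimensional $U\supset\langle I,A\rangle$ such that $\dim(U+U'+AU')=3R-2$.*

*(b) Let $A=\operatorname{diag}(1,\dots,p)$. There is an $R$-dimensional $U\supset\langle I,A\rangle$ with the following property. If $K_0,\dots,K_4$ are skew-symmetric and $(I+tA)K_t\equiv Y_0+tY_1$ for $t=0,\dots,4$ and some $Y_0,Y_1$, then $K_0=\dots=K_4$.*

**Proof.** We use Lemma 1 with $U_0=\langle I,A\rangle$ and $s=p^2-R$. If $p=3$, then $R=2$ and $U=U_0$, so (A.1) is not needed. If $p\ge4$, the bound on the integer $R$ gives
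$$
3s\ge2p^2,\qquad s\ge p(p+1)/2+2. \tag{A.4}
$$

(a) Take $A$ generic. It is invertible with distinct eigenvalues. The four matrices are independent because they are independent for $A=E_{12}$. Let
$$
L=\{(X,Y,Z):X+Y'+AZ'=0\}\subset M_p\otimes\mathbb C^3 .
$$
Then $\ell_0=2$ and $\delta_3=2p^2$.

A plane $F$ contains a nonzero vector $(0,y,z)$, and $yI+zA$ has rank at least $p-1$. The defining map of $L$ therefore has rank at least $p^2-p$ on $M_p\otimes F$. This gives $\delta_2\le p^2+p+2$.

For $F=\langle(x,y,z)\rangle$, we must solve $xX+(yI+zA)X'=0$. If $z=0$, nonzero solutions occur only for the two lines with $x=\pm y$, and they form a space of dimension at most $p(p+1)/2$. If $z\ne0$, write $yI+zA=S\operatorname{diag}(\mu_i)S^{-1}$, with distinct $\mu_i$, and put $X=S\tilde XS'$. The equations become $x\tilde X_{ik}+\mu_i\tilde X_{ki}=0$. When $x=0$, at most one column of $\tilde X$ is nonzero. When $x\ne0$, a nonzero $\tilde X_{ik}$ requires $\mu_i\mu_k=x^2$, which allows at most one $k$ for each $i$. In both cases the dimension is at most $p$. Thus $\delta_1\le\max\{p(p+1)/2,\,p+2\}=p(p+1)/2$.

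By (A.4), condition (A.1) holds. Hence $\dim(L\cap(U\otimes\mathbb C^3))=2$, which proves (a).

(b) Regard $\mathbb C^5$ as the functions of $t\in\{0,\dots,4\}$. Let $V=\mathbb C^5/\langle1,t\rangle$, and let $w_t$ be the images of the coordinate vectors. Let $L$ be the image of the map
$$
\Lambda(K_0,\dots,K_4)=\sum_t(I+tA)K_t\otimes w_t .
$$
Elements of $L$ have zero diagonal, so $\ell_0=0$. For $i<k$, put $z(t)=K_t(i,k)$. The entries $(i,k)$ and $(k,i)$ of $\Lambda$ are the classes of $(1+it)z$ and $-(1+kt)z$.

Let $F\subset V$ have dimension $f\le2$, and let $\hat F\subset\mathbb C^5$ be its preimage. The functions $z$ for which both entries lie in $F$ form a space of dimension at most $f+2$. Equality would make $\hat F$ invariant under multiplication by $(1+kt)/(1+it)$. This function takes five distinct values, so its powers span $\mathbb C^5$. As $1\in\hat F\ne\mathbb C^5$, equality is impossible.

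The dimension is thus at most $f+1$, and constant functions $z$ map to zero. Taking $f=0$ shows that $\ker\Lambda$ consists of the constant tuples. It also follows that $\delta_f\le f\binom p2+2$ for $f=1,2$, and that $\delta_3=4\binom p2$. By (A.4) and Lemma 1, $L\cap(U\otimes V)=0$ for generic $U\supset U_0$. This proves (b). ∎

**Lemma 6.** *Let $N=2$, $2\le R_0\le R\le(p^2-2)/3$ and $q\ge4R_0-3$. Then a generic block configuration satisfies (B1), (B3) and (B4).*

**Proof.** For (B4), use Lemma 5(a) with $C_l=C_i=I$ and $C_j=A$. Condition (B3) follows.

The property in Lemma 5(b) is open. For generic $a_1,\dots,a_R$, it therefore holds with $(a_1,a_r)$ in place of $(I,A)$ for every $r\ge2$. For each $r=2,\dots,R_0$, give four vertices the blocks $a_1+ta_r$, $t=1,\dots,4$. Give the remaining vertices, of which there is at least one, the block $a_1$. The diagonal equations then force all $K_{jj}$ to be equal, after which they give $\dot a_r\equiv a_rK_{11}$. This proves (B1). ∎

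**Proof of Theorem 2(i).** Take $R_0=2$ and keep a Hamiltonian cycle free. The other $q(q-3)/2$ edges suffice to give each of the remaining $R-2$ terms its own group of two edges. By Lemmas 4 and 6 and Proposition 1, only (B2) remains to be checked.

Write a group as $\{j_1,l_1\},\{j_2,l_2\}$, with $l_1=l_2$ if the edges meet. Let its term have $B_r=E_{j_1l_1}+E_{j_2l_2}$. Take $U$ and $A$ from Lemma 5(a), and set $C_{l_1}=C_{l_2}=C_{j_1}=I$ and $C_{j_2}=A$. The equations give
$$
\dot a_r\in(U+U')\cap(U+AU')=U.
$$
They then reduce to the equations of two free edges, so both blocks are scalar. ∎

To reach the order condition, several terms must share the equations of a group.

**Lemma 7.** *Let $N=2$ and $R_0=2h\le R$. Suppose a group is a matching of $h$ edges with $d<h$ terms, and put $v=2h-d$. If*
$$
p^2-R\ge p^2h/v+6h^2p, \tag{A.5}
$$
*then (B2) holds for this group at a generic block configuration.*

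**Proof.** Note that (A.5) implies $p>6h^2$. Index the coordinates of $\mathbb C^{2h}$ by the ordered pairs $(j,l)$ of the matching. Let $V$ be its quotient by the span of the group's $d$ generic matrices $B_r$. Let $w_{jl}\in V$ be the images of the coordinate vectors. Any $v$ of them form a basis of $V$.

For the $2h$ vertices of the matching, take $C_j=\operatorname{diag}(c_{1j},\dots,c_{pj})$ with generic entries. Let these matrices be $a_1,\dots,a_{2h}$, and let $U_0$ be their span. Write $c_i=(c_{ij})_j\in\mathbb C^{2h}$. Let $L$ be the image of
$$
\Lambda(K)=\sum_{(j,l)}C_jK_{jl}\otimes w_{jl}.
$$
The group's equations imply $\Lambda(K)\in U\otimes V$. It suffices to show that this forces scalar blocks, because independence of the $B_r$ then gives $\dot a_r\equiv0$.

*Step 1: one pair of entries.* Fix $i<k$ and put $z_{jl}=K_{jl}(i,k)$. These $2h$ variables affect only the entries $(i,k)$ and $(k,i)$ of $\Lambda$, through
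$$
\Lambda_{ik}(z)=\Big(\sum_{(j,l)}c_{ij}z_{jl}w_{jl},\ -\sum_{(j,l)}c_{kl}z_{jl}w_{lj}\Big)\in V\oplus V .
$$
Because the edges form a matching, the $4h$ coefficients are distinct variables. Fix $F\subset V$ of dimension $f$. We claim that, for generic $(c_i,c_k)$,
$$
\dim\Lambda_{ik}^{-1}(F\oplus F)\le2hf/v. \tag{A.6}
$$

For a set $S$ of ordered pairs, let $\rho(S)$ be the rank of $\{w_{jl}:(j,l)\in S\}$ in $V/F$. A uniformly random $h$-element set $S$ has $\mathbb E\rho(S)\ge h(v-f)/v$. To see this, first draw a set of $v$ pairs, which contains a basis of $V/F$. Then draw $S$ from it, retaining each basis element with probability $h/v$.

Now set $(c_{ij},c_{kl})=(1,0)$ for $(j,l)\in S$, and $(0,1)$ otherwise. Modulo $F\oplus F$, the rank of $\Lambda_{ik}$ is $\rho(S)+\rho(S^\dagger)$, where $S^\dagger$ consists of the reversals of the pairs outside $S$. The set $S^\dagger$ is also uniform. Some $S$ therefore gives rank at least $2h(v-f)/v$, which proves (A.6). Taking $F=0$ shows that every $\Lambda_{ik}$ is injective for generic $c$.

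*Step 2: uniformity in $F$.* Call $\{i,k\}$ bad for $F$ if (A.6) fails. Fix $h^2+1$ disjoint pairs. For a given $F$, the set of $(c_1,\dots,c_p)$ for which all of them are bad has codimension at least $h^2+1$. The subspaces $F$ form a family of dimension $f(v-f)\le h^2$. Hence, for generic $c$, no $F$ has $h^2+1$ disjoint bad pairs.

The bad pairs for any $F$ are thus covered by $2h^2$ indices, and there are at most $2h^2p$ of them. The space $L$ is the direct sum of its components for the pairs $\{i,k\}$ and for the diagonal entries. In $L\cap(M_p\otimes F)$, a bad pair contributes at most $2f$ dimensions and a diagonal entry at most $f$. For $f\ge1$ we obtain
$$
\delta_f+2h(v-f)\le f\big(p^2h/v+4h^2p+p\big)+(f+2h)(v-f)\le f\big(p^2h/v+6h^2p\big).
$$
By (A.5) and Lemma 1, for a generic $R$-dimensional $U\supset U_0$, the relation $\Lambda(K)\in U\otimes V$ implies $\Lambda(K)\in U_0\otimes V$.

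*Step 3: the diagonal entries.* Suppose $\Lambda(K)\in U_0\otimes V$. Since each $\Lambda_{ik}$ is injective, all blocks $K_{jl}$ are diagonal. Orient the edges as $e=(j,l)$, and define
$$
M(c)z=\sum_{e=(j,l)}z_e\,(c^{(j)}w_{jl}-c^{(l)}w_{lj}),\qquad z\in\mathbb C^h,
$$
where $c^{(j)}$ denotes coordinate $j$ of $c\in\mathbb C^{2h}$. With $z_i=(K_{jl}(i,i))_e$, the diagonal entries say that $M(c_i)z_i=\psi(c_i)$ for some linear $\psi$ and all $i$.

We check the hypothesis of Lemma 2. Fix a vertex $j$. Reversing an edge only changes a sign, so we may assume that its edge is oriented as $(j,l)$. Since $1\le v-h\le h$, we can quotient $V$ by $v-h$ of the forward vectors, including $w_{jl}$. The $h$ backward vectors form a basis of the quotient. The determinant of the induced square matrix is therefore a nonzero polynomial, and it does not involve $c^{(j)}$. It is a linear combination of the maximal minors of $M(c)$, so their greatest common divisor does not involve $c^{(j)}$ either.

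As $j$ was arbitrary, this divisor is one. Since $p\ge2hv$, Lemma 2 shows that all $z_i$ coincide. Thus the blocks are scalar. ∎

**Proof of Theorem 1(i) for $N=2$.** Let $p\ge q$ and $\varepsilon=c_2q^{-1/3}$. The claim is empty unless $\varepsilon<1$. By taking $c_2$ large, we may therefore assume that $q$ is large. If $R\le q^2/5$, Theorem 2(i) applies, so suppose $R>q^2/5$.

Put $g(x)=(1-x/p^2)(1-x/q^2)$. Condition (2.4) gives $g(R^*)\ge\frac12-\frac32q^{-2}$. Moreover,
$$
g(R)-g(R^*)\ge(1-R^*/p^2)(R^*-R)/q^2\ge g(R^*)\,\varepsilon/5 .
$$
So $g(R)\ge\frac12+\varepsilon/20$. In particular $(1-R/p^2)^2\ge\frac12$, and hence $R\le0.3p^2\le(p^2-2)/3$.

Let $h=\lfloor q^{1/3}\rfloor$ and $R_0=2h$, so that Lemma 6 applies. Keep a Hamiltonian cycle free. From the other edges, repeatedly remove a matching of size $h$ and make it a group. When this process stops, at most $2hq$ edges remain. There are thus at least $(q^2-7hq)/(2h)$ groups.

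Distribute the terms $r>R_0$ evenly among the groups. Each group receives $d$ terms, where $d/(2h)\le R/q^2+O(q^{-1/3})$. With absolute implied constants,
$$
\Big(1-\frac R{p^2}-\frac{6h^2}p\Big)\Big(1-\frac d{2h}\Big)\ge g(R)-O(q^{-1/3})\ge\frac12
$$
once $c_2$ is large. The first factor lies in $(0,1)$, so $d<h$. The displayed inequality then gives (A.5). Lemmas 4, 6 and 7 and Proposition 1 complete the proof. ∎

### A.5 Proofs for three or more modes

Let $N\ge3$. Fix a largest mode and label it 1. Single out any one of the other modes, so that $D\ge2q^2$. Implied constants depend only on $N$, and we may assume that $\underline n$ is large.

**Lemma 8.** *There is a constant $c$, depending only on $N$, with the following property. Let $q^2/4\le h\le q^2$ and*
$$
R\le\Big(1-\frac c{\underline n}\Big)\frac{hp^2}{D-q^2+2h}.
$$
*Then there are Kronecker products $a_r\in M_p$ and nonzero $b_r\in\mathbb C^h$, with $a_r'\notin\mathcal T(a_r)$, such that the spaces*
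$$
I\otimes\mathbb C^h,\qquad \Pi_r=\mathcal T(a_r)\otimes b_r+\langle a_r,a_r'\rangle\otimes\mathbb C^h\quad(r=1,\dots,R)
$$
*are in direct sum.*

**Proof.** Let $m=\max_{k\ge2}n_k$. Set $e_k=n_k^2-n_k$ for $2\le k<N$, and set $e_1=\min\{n_1^2-n_1,\,2\underline nm^2\}$. For $k<N$, let $E_k\subset M_{n_k}$ be the coordinate subspace on a symmetric set of $e_k$ off-diagonal positions. Its symmetric and skew-symmetric parts have equal dimension. The group
$$
\Gamma_k=\{g\in GL(E_k):\ g\text{ commutes or anticommutes with transposition}\}
$$
contains all automorphisms of each part, as well as a map that exchanges the two parts. It therefore acts irreducibly on $E_k$. Hence $\prod_{k<N}\Gamma_k\times GL_h$ acts irreducibly on $V=E_1\otimes\cdots\otimes E_{N-1}\otimes\mathbb C^h$.

Take $a=A_1\otimes\cdots\otimes A_{N-1}$, with each $A_k\in E_k$ neither symmetric nor skew-symmetric, and take $b\ne0$. At least two factors of $a'$ are not proportional to those of $a$, so $a'\notin\mathcal T(a)$. Define $\Pi^\circ$ like $\Pi_r$, but let factor $k$ vary only within $E_k$. These subspaces of $V$ form an invariant family of constant dimension at most $\delta=e_1+\sigma$, where
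$$
\sigma=\sum_{k=2}^{N-1}e_k+2h\le Nm^2.
$$
Put $H=h\prod_{k=2}^{N-1}e_k\ge m^2\underline n^2/8$. By Lemma 3, generic $\Pi_1^\circ,\dots,\Pi_R^\circ$ are in direct sum if $R\le He_1/\delta-\delta$.

We have $\delta=O(H/\underline n)$ and $e_1/\delta\ge1/(1+2N)$. For either value of $e_1$,
$$
\frac{e_1}\delta\ge\big(1-O(\underline n^{-1})\big)\frac{n_1^2}{n_1^2+\sigma}.
$$
Also $Hn_1^2\ge(1-O(\underline n^{-1}))hp^2$ and $n_1^2+\sigma\le D-q^2+2h$. The stated bound on $R$ is therefore sufficient.

It remains to restore the omitted directions. Let $E_k^c$ be the complementary coordinate subspace, and expand $\bigotimes_{k<N}(E_k\oplus E_k^c)\otimes\mathbb C^h$ as a direct sum. The omitted directions of mode $k$ lie in the summand with $E_k^c$ in position $k$ only. They are independent across $r$ if the tensors $(\bigotimes_{i<N,\,i\ne k}A_{r,i})\otimes b_r$ are independent. This holds because their products with $E_k$ lie in the respective spaces $\Pi_r^\circ$. Finally, $I\otimes\mathbb C^h$ lies in the summand with $E_k^c$ in all $N-1\ge2$ positions. ∎

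**Proof of Theorem 1(i) for $N\ge3$.** For large $c_N$, we have
$$
R\le\Big(1-\frac{c_N}{2\underline n}\Big)\frac{n^2}{2D}\le\frac{p^2}4 .
$$
Also $\dim\mathcal T(a)=O(p^2/\underline n^2)$, so regularity is generic. Take $R_0=2$ and keep a Hamiltonian cycle free. Put the other $h=q(q-3)/2$ edges in a single group.

*Condition (B1).* Let $a_1=I$, and let $a_2=A$ be a Kronecker product of diagonal matrices such that $A$ has distinct positive diagonal entries. Take $C_2=A$, $C_3=I+A$, and $C_j=I$ otherwise. Each space
$$
Z_j=C_j\,\mathfrak{so}(p)+\mathcal T(I)+\mathcal T(A)
$$
has dimension at most $3p^2/4$. Generic $a_3,\dots,a_R$ are independent modulo each $Z_j$, so $U\cap Z_j=\langle I,A\rangle$. Since $A\notin\mathcal T(I)$ and $I\notin\mathcal T(A)$, we also have $\mathcal T(a_r)\cap U=\langle a_r\rangle$ for $r=1,2$.

The equations now imply that $K_{11}-\dot a_1$, $AK_{22}-\dot a_2$ and $(I+A)K_{33}-\dot a_1-\dot a_2$ are diagonal. So $(K_{33}-K_{11})+A(K_{33}-K_{22})$ is diagonal. Compare its entries $(i,k)$ and $(k,i)$, using skew-symmetry and $A_{ii}\ne A_{kk}$. This gives $K_{11}=K_{22}=K_{33}$. The same argument applies with any $j\ge4$ in place of 1. Finally, $K_{11}=(\dot a_1-\dot a_1')/2\in\mathfrak g_-$. This proves (B1).

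*Condition (B2).* Apply Lemma 8, whose bound holds for large $c_N$, and replace $a_1$ by $I$. Take all $C_j=I$. For $r\ge3$, let $B_r$ be upper triangular, with entries $b_r$ on the edges of the group. For $j<l$, equation $(l,j)$ gives $K_{jl}\in U'$. The equations $(j,l)$ then give
$$
\sum_{r\ge3}\dot a_r\otimes b_r\in(U+U')\otimes\mathbb C^h .
$$
The direct sum in Lemma 8 forces $\dot a_r\in\langle a_r,a_r'\rangle\cap\mathcal T(a_r)=\langle a_r\rangle$. It also gives $\mathcal T(a_r)\cap U=\langle a_r\rangle$ for $r\ge3$, and $U\cap U'=\langle I\rangle$. Hence $K_{jl}\in U\cap U'$ is scalar.

*Condition (B4).* Apply Lemma 5(a) in $M_{n_1}$ with the largest admissible rank. This gives a matrix $A$ and a subspace $S$, with $\dim S\ge n_1^2/4$, such that $\langle I,A,A',AA'\rangle$, $S$, $S'$ and $AS'$ are in direct sum. Let $a_1=I$ and $a_2=A\otimes I$. Choose independent Kronecker products $a_3,\dots,a_R$ in $S\otimes M_{p/n_1}$. Then
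$$
\dim(U+U'+a_2U')=4+3(R-2)=3R-2 .
$$
Taking $C_l=C_i=I$ and $C_j=a_2$ proves (B4).

By Lemma 4, (L) and (G$_k$) hold at some configuration for each $k\ne1$. Proposition 1 applies. ∎

**Proof of Theorem 1(ii).** Let $R_1=R^*+1$. We first show that $\mathcal K_{R_1}$ has dimension $d_{R_1}$. For $N=2$, this is the dimension of the set of $p^2\times q^2$ matrices of rank $R_1$. For $N\ge3$, use Lemma 8 with $h=q^2$ and $\mathbb C^h=M_q$. Its bound is at least $(1-c/\underline n)\,2n^2/(3D)$, which exceeds $R_1$ for large $\underline n$. The tangent spaces of the individual terms lie in the $\Pi_r$, so they are in direct sum.

For $R\ge R_1$ and generic factors, $\mathcal K_R$ thus contains a manifold through $C$ of dimension at least $d_{R_1}>\gamma+n(n+1)/2$, on which $C\mapsto CC'$ has constant rank. The fibre through $C$ has dimension greater than $\gamma$, whereas each orbit has dimension $\gamma$. ∎

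### A.6 Proof for long panels

**Lemma 9.** *Let $2\le R\le(p^2+1)/2$. For a generic $R$-dimensional $U\subset M_p$ and generic $X_0,X_1\in U$, the following hold.*

*(a) The map $\tau(Y)=X_1(X_0^{-1}Y)'$ satisfies $\dim(U+\tau U)=2R-1$.*

*(b) The maps $M(X):\mathfrak{so}(p)\to M_p/U$, $K\mapsto XK$, indexed by $X\in U$, satisfy the hypothesis of Lemma 2.*

*(c) If $Y\in U$ and $U(X_0^{-1}Y)'\subset U+X_0\,\mathfrak{so}(p)$, then $Y\in\langle X_0\rangle$.*

**Proof.** The codimension $s=p^2-R$ satisfies $s\ge\binom p2+1$.

(a) Choose an invertible $X_0$ such that $X_0X_0'$ has no zero entry. Let $X_1=\Delta X_0$, where $\Delta$ is diagonal with distinct prime entries $\delta_i$. In the coordinates $\tilde Y=YX_0'$, the map $\tau$ is $\tilde Y\mapsto\Delta\tilde Y'$. It has eigenvalue $\delta_i$ on $E_{ii}$, and eigenvalues $\pm\sqrt{\delta_i\delta_k}$ on $\langle E_{ik},E_{ki}\rangle$. These $p^2$ numbers are distinct.

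Since $E_{ik}+E_{ki}$ is not an eigenvector, $X_0X_0'$ has a nonzero component along every eigenvector. So the matrices $v_i=\tau^iX_0$, $0\le i<p^2$, form a basis. The space $U=\langle v_0,v_1,v_3,\dots,v_{2R-3}\rangle$ contains $X_0$ and $X_1$, and $U+\tau U=\langle v_0,\dots,v_{2R-2}\rangle$. The claim follows by openness.

(b) Let $A$ be diagonal with distinct entries, and let $U_0=\langle I,A\rangle$. Take nonzero $X\in U_0$ and nonzero $K\in\mathfrak{so}(p)$. The product $XK$ has zero diagonal. It is nonzero, because $\operatorname{rank}X\ge p-1$ and $\operatorname{rank}K\ge2$. These products form a cone of dimension at most $\binom p2+1\le s$, so a generic $U\supset U_0$ contains none of them.

Injectivity of $M(X)$ for all nonzero $X$ in a plane is an open condition on the plane and $U$, because the projective line is complete. A generic $U$ therefore contains such a plane. A nonconstant common factor of the minors would be homogeneous, and would vanish at a nonzero point of that plane. This proves (b).

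(c) The condition is open where $X_0$ is invertible and $U\cap X_0\,\mathfrak{so}(p)=0$. Take $X_0=I$. Let $H$ be invertible, symmetric and traceless. The form $\beta(Z,Y)=\operatorname{tr}(HZY')$ is symmetric and nondegenerate, and $I^\perp$ contains both $I$ and $\mathfrak{so}(p)$.

Choose $U$ generic subject to $I\in U\subset I^\perp$. The form is nondegenerate on $I^\perp/\langle I\rangle$, and hence on its generic subspace $U/\langle I\rangle$. Also $U\cap\mathfrak{so}(p)=0$, because $R-1+\binom p2\le p^2-2$. If $UY'\subset U+\mathfrak{so}(p)\subset I^\perp$, then $\beta(U,Y)=0$. So $Y\in\langle I\rangle$. ∎

**Proof of Theorem 2(ii).** For $R=\lceil p^2/2\rceil+1$, the left side of (2.4) is at most $(p^2/2-1)q^2$. The right side equals $\frac12\{(p^2-1)q^2-(p-1)(p+q)\}$, which is larger because $q\ge2p$. Theorem 1(ii) gives necessity.

For sufficiency, let $2\le R\le\lceil p^2/2\rceil$. Take a generic block configuration with $R_0=R$ and all edges free. Then $C_1,\dots,C_q$ are generic elements of a generic $U$.

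*Step 1: condition (L).* Define the linear map $\psi:U\to M_p/U$ by $\psi(a_r)\equiv\dot a_r$. The diagonal equations read $C_lK_{ll}\equiv\psi(C_l)$. By Lemmas 2 and 9(b), any $R(p^2-R)\le p^4/4$ of them force
$$
\psi(X)\equiv XK_0\quad\text{for all }X\in U\text{ and some }K_0\in\mathfrak{so}(p). \tag{A.7}
$$
Each diagonal equation then gives $K_{ll}=K_0$. Thus (B1) holds. Lemma 9(a) gives (B3), and Lemma 4 gives (L).

*Step 2: choice of a perturbation.* Condition (B4) can fail in this range, so we perturb $C$. For $j\ne l$ and $Z_{lj}\in U$, define the subspace
$$
S_{lj}=\big\{\tau_{jl}Y\bmod U:\ Y\in U,\ Z_{lj}(C_l^{-1}Y)'\in U+C_l\,\mathfrak{so}(p)\big\}\subset M_p/U .
$$
Any given nonzero $\nu\in M_p/U$ can be excluded from $S_{lj}$ by the choice of $Z_{lj}$. Indeed, if $\nu\equiv\tau_{jl}Y$, then $Y\notin\langle C_l\rangle$, and (B3) determines $Y$ modulo $\langle C_l\rangle$. Adding a multiple of $C_l$ to $Y$ does not affect the condition on $Z_{lj}$. Lemma 9(c) supplies a $Z_{lj}$ that violates it.

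For each $l$, we can therefore choose $Z_{lj}$ successively for $j=l+1,\dots,l+p^2$, counted modulo $q$, so that $\bigcap_jS_{lj}=0$. Set all other blocks of $Z$ to zero. The matrices $C(\epsilon)=C+\epsilon Z$ come from configurations with the same $a_r$. These satisfy (L) for all but finitely many $\epsilon$.

*Step 3: condition (G$_2$).* Suppose (G$_2$) fails for all such $\epsilon$. Then there is a nonzero $\nu\in(M_p/U)^q$ such that, for each $j$,
$$
\sum_l\nu_l\otimes E_{jl}\equiv C(\epsilon)K^j-\psi^j(C(\epsilon)). \tag{A.8}
$$
Here $K^j$ is skew-symmetric, and the linear map $\psi^j:U\to M_p/U$ acts blockwise.

The right side vanishes for every $\epsilon$ on the trivial pairs $(K_0\otimes I+I\otimes K_1,\ X\mapsto XK_0)$. By Step 1, it vanishes on no other pairs at $\epsilon=0$. Restrict each $(K^j,\psi^j)$ to a fixed complement of the trivial pairs. The linear system (A.8) has a nonzero solution for infinitely many $\epsilon$. It therefore has a solution that is polynomial in $\epsilon$ and nonzero at $\epsilon=0$. Necessarily $\nu(0)\ne0$.

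Fix $j$, and write $K^j=K+\epsilon\dot K+\cdots$ and $\psi^j=\psi+\epsilon\dot\psi+\cdots$. At order zero, the diagonal blocks $l\ne j$ give (A.7). After subtracting a trivial pair, we have $\psi=0$ and $K_{ll}=0$ for $l\ne j$. By (B3), $K_{il}$ is scalar whenever $i,l\ne j$. For $l\ne j$, the blocks $(l,j)$ and $(j,l)$ give
$$
Y_l:=C_lK_{jl}'\in U,\qquad \nu_l(0)\equiv C_jK_{jl}=\tau_{jl}Y_l .
$$
At order one, the block $(l,l)$ with $l\ne j$ gives
$$
C_l\dot K_{ll}+Z_{lj}K_{jl}\equiv\dot\psi(C_l),
$$
because $Z_{li}K_{il}\in U$ for $i\ne j$.

At least $q-1-p^2\ge p^4/4$ indices $l\ne j$ have $Z_{lj}=0$. Hence $\dot\psi$ has the form (A.7). It follows that $Z_{lj}K_{jl}\in U+C_l\,\mathfrak{so}(p)$, and so $\nu_l(0)\in S_{lj}$, for every $l\ne j$. Since $j$ was arbitrary, Step 2 gives $\nu(0)=0$, a contradiction.

Some configuration therefore satisfies (L) and (G$_2$), and Proposition 1 applies. ∎

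### A.7 Proofs for the structural IRFs

**Proof of Corollary 1.** Every equivalent element of $\mathcal K_R$ lies in $C_0\mathcal P$. This orbit contains exactly one recursively normalized matrix. The coefficients $\Psi_h$ depend only on the reduced form. ∎

**Proof of Theorem 3.** Under Assumption 1, standard least-squares theory gives
$$
\sqrt T(\hat\Sigma-\Sigma)=T^{-1/2}\sum_t(u_tu_t'-\Sigma)+o_p(1),
$$
together with joint asymptotic normality of $\hat\Sigma$ and the $\hat\Phi_i$.

For positive definite $S$, the sublevel sets of $F(S,\cdot)$ are compact subsets of the positive definite cone. Moreover, $\|C\|_F^2=\operatorname{tr}(CC')$ and $\mathcal K_R$ is closed. A minimizer therefore exists with probability tending to one. The inequality $F(\hat\Sigma,\tilde C\tilde C')\le F(\hat\Sigma,\Sigma)=o_p(1)$ gives $\tilde C\tilde C'\to_p\Sigma$. By compactness and Proposition 1, the distance from $\tilde C$ to $C_0\mathcal P$ tends to zero in probability. Hence $\hat C\to_pC_0$.

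By genericity, $C_0$ is a smooth point of $\mathcal X$ at which the real parametrization has rank $d_R$ and (L) holds. Near $C_0$, the set $\mathcal K_R$ is thus a manifold whose tangent space consists of the real elements of $\mathcal T$. The smooth map $P(\cdot)$ satisfies $P(CQ)=Q'P(C)$ for $Q\in\mathcal P$. Its level set $\{P(C)=I\}$ is therefore a submanifold of codimension $\gamma$, transversal to the orbit. By (L), $G$ has full column rank.

Near $(\Sigma,\Sigma)$, the gradient of $F(S,\Omega)$ in $\Omega$ is $\Omega^{-1}(\Omega-S)\Omega^{-1}$. The implicit function theorem, applied to the first-order conditions on this submanifold, gives the stated expansion. The delta method gives the result for the IRFs.

Finally, let $r=\operatorname{vec}(\hat\Sigma-\hat C\hat C')$. A second-order expansion gives $TF(\hat\Sigma,\hat C\hat C')=\frac T2r'Wr+o_p(1)$. With Gaussian shocks, $\sqrt{T/2}\,\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}$ converges to a standard normal element of the space of symmetric matrices. The statistic is asymptotically the squared norm of its projection onto the orthogonal complement of a subspace of dimension $d_R-\gamma$. This gives the chi-square limit. ∎
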